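# A Whole Taxonomy at the Price of One Node: Flat Learning of Linear-Probability Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hierarchical classification in the model where each eligible class is switched on with probability $(1+u^\top x)/2$, with $u$ and $x$ in the unit ball of a Hilbert space. We prove a Kraft-type inequality for the polynomial-kernel norms of the probabilities of all multilabels. It holds even if each vector $u$ depends arbitrarily on the labels generated earlier.

From it we obtain a flat, incremental, polynomial-time algorithm. On $T$ instances fixed in advance, its expected regret against the Bayes-optimal classifier is $O(T^{3/4})$, and $O(\gamma^{-3}\ln(2+\gamma^4T))$ under a known margin $\gamma$. This holds for the normalized H-loss with one vector per class, and for the 0/1-loss with history-dependent vectors. The constants depend on neither the taxonomy nor the dimension, and in infinite dimension the rates are optimal already for a single node.

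When the model is wrong and the instances are adaptive, a simpler variant has average regret at most $\sqrt2$ times the root-mean-square Euclidean model error, plus $T^{-1/4+o(1)}$, at every depth. By contrast, plugging nodewise least-squares estimates into the Bayes rule can fail completely under a vanishing model error.

## 1 Introduction and basic definitions

In hierarchical classification, an instance is labelled with a union of paths in a taxonomy, and these paths may stop at internal nodes. Cesa-Bianchi, Gentile, Tironi and Zaniboni [6] introduced the H-loss for this problem and found its Bayes-optimal classifier under the linear model of [5]. Their regret bound, like that of the journal version [7], is against a suboptimal top-down classifier. It has one term per node and depends on the spectrum of the data. They asked for an analysis against the Bayes-optimal classifier. They also noted that the model's independence assumption is crude, and they observed experimentally that their approximation of the Bayes rule did poorly while a flat classifier did well. Other decoding schemes were developed in [4, 8, 15].

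The question behind these observations is how much the taxonomy costs the learner. In analyses of nodewise probability estimation, errors add up along paths [3, 19]. Logarithmic loss removes the explicit depth factor but pays for the complexity of the whole model [14], and nodewise training can amplify misspecification by a factor that grows with the depth [16].

We show that in the model of [5, 6], under the normalized H-loss or the 0/1-loss, the taxonomy costs at most a constant factor in dimension-free regret.

First, we prove that the probabilities of all multilabels are polynomials whose kernel norms have bounded power sums (Theorem 2). This is the main new ingredient, and it needs no independence among the labels.

Second, we deduce that flat kernel regression competes in squared error with the best model on every data sequence (Theorem 4). Hence model errors do not accumulate along the taxonomy (Theorem 5), whereas they do for the approximate Bayes rule of [6] (Proposition 6).

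Third, when the model is right and the instances are fixed in advance, we bound the regret against the Bayes-optimal classifier by a constant times the optimal regret for one node in infinite dimension (Theorems 7 and 9). For the 0/1-loss the model may have exponentially many free vectors. Independence of the depth is lost if the link is made steeper by any fixed factor (Proposition 10).

Regression followed by decoding is a standard approach [10, 15]. It gives $T^{-1/4}$ excess risk once the kernel norm of the regression function is bounded, and our contribution is to bound that norm. Embedding a nonconvex class in a kernel space is also standard [17, 20], but for layered models the norm bounds of [20] grow rapidly with the depth. The barriers in [16] concern other models and the stronger Hellinger distance, so they do not conflict with our results.

Instances $x$ lie in the unit ball of a real Hilbert space $\mathcal H$, accessed through inner products. A taxonomy $G$ is a forest on $N$ nodes. We write $\mathrm{path}(i)$ for node $i$ together with its ancestors, $\mathrm{sub}(i)$ for $i$ together with its descendants, and $\mathrm{child}(i)$ for its children. The depth of $i$ is $|\mathrm{path}(i)|$.

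A *multilabel* is a vector $y\in\{0,1\}^N$ whose support is closed under taking ancestors. Restricting predictions to such vectors loses nothing [6, Lemma 1]. Node $i$ is *eligible* in $y$ if it is a root or its parent has label 1. Braces around a statement denote its indicator, and $z_+=\max\{z,0\}$. The letters $C$ and $c$ without subscripts denote positive universal constants.

In round $t=1,\dots,T$, where $T\ge2$ is known, the learner sees $x_t$, predicts $\widehat y_t$, and then sees $y_t$. Let $P_t$ be the conditional law of $y_t$ given $x_t$ and the past. For a loss $\ell$, the regret against the Bayes-optimal classifier is
$$
R_T=\mathbb E\sum_{t=1}^T r_t,\qquad
r_t=\mathbb E_{y\sim P_t}\,\ell(\widehat y_t,y)-\min_{y'}\mathbb E_{y\sim P_t}\,\ell(y',y).
$$

## 2 The H-loss as a sum over paths

The 0/1-loss is $\{\widehat y\ne y\}$. Given costs $c_i>0$, the H-loss $\ell_H(\widehat y,y)$ is the total cost of the *first disagreements*, that is, of the nodes at which $\widehat y$ and $y$ differ although they agree on all ancestors. Define
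$$
m_j=c_j-\sum_{k\in\mathrm{child}(j)}c_k,\qquad M_i=\sum_{j\in\mathrm{sub}(i)}|m_j|,\qquad M=\sum_j|m_j| .
$$
The *normalized* costs of [6] divide one unit among the roots and then divide each node's cost among its children. They have $M_i=c_i$ and $M=1$. Our bounds hold for all costs and scale with $M$. For unit costs, $M$ is twice the number of leaves minus the number of roots.

Let $A_i$ be the event that $i$ is eligible and has label 0, and let $B_i$ be the event that $i$ has label 1. For each node $j$, the events $A_i$ with $i\in\mathrm{path}(j)$, together with $B_j$, form a partition $\mathcal P_j$ of the multilabels. Let $\pi_j(y)$ be the cell containing $y$.

**Lemma 1** *For all multilabels $\widehat y$ and $y$,*
$$
\ell_H(\widehat y,y)=\sum_j m_j\,\{\pi_j(\widehat y)\ne\pi_j(y)\}. \tag{1}
$$

*Proof.* Telescoping gives $c_i=\sum_{j\in\mathrm{sub}(i)}m_j$. The subtrees rooted at first disagreements are disjoint. A node $j$ lies in one of them exactly when $\widehat y$ and $y$ differ on $\mathrm{path}(j)$, which is equivalent to $\pi_j(\widehat y)\neq\pi_j(y)$. $\square$

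The 0/1-loss also has the form (1), with a single partition into singletons and weight $m=M=1$. We use this notation for both losses.

Given estimates $g(E)$ of the cell probabilities, we *decode* by choosing a multilabel $\widehat y$ that maximizes $\sum_jm_j\,g(\pi_j(\widehat y))$. For the H-loss this takes $O(N)$ time. Compute, from the leaves upward,
$$
W_i=\max\Big\{c_i\,g(A_i),\ \ m_i\,g(B_i)+\sum_{k\in\mathrm{child}(i)}W_k\Big\}. \tag{2}
$$
Then descend, giving an eligible node label 1 when the second term is larger. By induction, $W_i$ is the maximum of $\sum_{j\in\mathrm{sub}(i)}m_j\,g(\pi_j(y))$ over multilabels $y$ in which $i$ is eligible. The decoded multilabel attains this maximum at each of its eligible nodes.

Decoding $P_t$ gives a Bayes-optimal multilabel $y_t^*$. If $\widehat y_t$ is decoded from $g$ and $e=P_t-g$, then (1) and the optimality of $\widehat y_t$ for $g$ give
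$$
r_t\le\sum_j|m_j|\,\big|e(\pi_j(y_t^*))-e(\pi_j(\widehat y_t))\big| . \tag{3}
$$

## 3 A data model with dependent labels

A *coin tree* is a finite binary tree in which every internal vertex has two children. Vertices are identified with binary strings, and each internal vertex $\sigma$ carries a vector $u_\sigma$ with $\|u_\sigma\|\le1$. Given $x$, a random walk starts at the empty string. From $\sigma$ it moves to $\sigma1$ with probability $(1+u_\sigma^\top x)/2$, and otherwise to $\sigma0$. Let $f_\sigma(x)$ be the probability of visiting $\sigma$. A *comb* is a coin tree whose leaves are $0,\,10,\,\dots,\,1^{h-1}0$ and $1^h$.

*The model for the H-loss.* Each node $i$ of $G$ has a vector $u_i$. Given that $i$ is eligible, its label is 1 with probability $(1+u_i^\top x)/2$. Siblings may be correlated in any way consistent with these probabilities. The cells of each $\mathcal P_j$ are then the leaves of a comb, in which $A_i$ and $B_i$ have length equal to the depth of $i$.

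*The model for the 0/1-loss.* Order the nodes of $G$ with parents before children, and encode a multilabel by listing the labels of its eligible nodes. These codes are the leaves of a binary tree. We allow *any* coin tree of this shape. Thus the vector used at a node may depend arbitrarily on all earlier labels, in the spirit of classifier chains [11], and there can be $2^N-1$ free vectors.

Both models contain that of [5, 6]. The *degree* of a cell is the length of its string. We say that *the model is right* if, for some fixed choice of vectors, $P_t(E)=f_E(x_t)$ for every round $t$ and every cell $E$.

### 3.1 A Kraft inequality for kernel norms

In $\mathbb R\oplus\mathcal H$ put
$$
\phi(x)=\frac{(1,x)}{\sqrt2},\qquad v_{\sigma1}=\frac{(1,u_\sigma)}{\sqrt2},\qquad v_{\sigma0}=\frac{(1,-u_\sigma)}{\sqrt2}.
$$
These vectors have norm at most 1. Let $\Pi_k$ be the orthogonal projection onto symmetric tensors of order $k$, which averages over all permutations of the factors. Define $\psi_\emptyset=1$ and $\psi_{\sigma b}=\Pi_{|\sigma|+1}(\psi_\sigma\otimes v_{\sigma b})$, and set $n_\sigma=\|\psi_\sigma\|^2$. Since $\phi(x)^{\otimes k}$ is symmetric,
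$$
f_\sigma(x)=\big\langle\psi_\sigma,\phi(x)^{\otimes|\sigma|}\big\rangle\le\sqrt{n_\sigma}. \tag{4}
$$
So $f_\sigma$ has squared norm at most $n_\sigma$ for the kernel $\kappa^{|\sigma|}$, where $\kappa(x,x')=(1+x^\top x')/2$. This tensor norm is the Bombieri norm [2], and its submultiplicativity gives $n_\sigma\le1$. We need to bound all leaves together.

**Theorem 2** *Every coin tree with leaf set $Y$ satisfies:*

*(a)* $\displaystyle\sum_{y\in Y}\frac{n_y}{|y|+1}\le1$;

*(b)* $\displaystyle\sum_{y\in Y}n_y^{\,p}\le e^{p/(p-1)}$ *for every $p>1$;*

*(c)* $\displaystyle\sum_{y\in Y:\ n_y\ge1/T}n_y\le e^{1+2\sqrt{\ln T}}$. *For a comb, this sum is at most $4+\ln T$.*

*Proof.* Let $\sigma$ be an internal vertex of length $k-1$. We claim that
$$
n_{\sigma0}\le n_\sigma,\qquad n_{\sigma1}\le n_\sigma,\qquad n_{\sigma0}+n_{\sigma1}\le(1+1/k)\,n_\sigma . \tag{5}
$$
The first two inequalities hold because $\Pi_k$ is a contraction, and for $k=1$ they imply the third.

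Let $k\ge2$ and $\psi=\psi_\sigma$. As $\psi$ is symmetric, $\Pi_k(\psi\otimes v)$ is the average of $\psi\otimes v$ and the $k-1$ tensors obtained by swapping the last factor with an earlier one. Choose an orthonormal basis $(e_I)$ for the first $k-2$ factors and write $\psi=\sum_Ie_I\otimes z_I$. By symmetry, each swapped tensor has inner product $\sum_I\langle z_I,v\rangle^2$ with $\psi\otimes v$. Hence
$$
\|\Pi_k(\psi\otimes v)\|^2=\langle\psi\otimes v,\Pi_k(\psi\otimes v)\rangle=\frac1k\,n_\sigma\|v\|^2+\frac{k-1}k\sum_I\langle z_I,v\rangle^2 .
$$
For any $z=(z_0,z')\in\mathbb R\oplus\mathcal H$,
$$
\langle z,v_{\sigma0}\rangle^2+\langle z,v_{\sigma1}\rangle^2=z_0^2+(u_\sigma^\top z')^2\le\|z\|^2 .
$$
Since $\sum_I\|z_I\|^2=n_\sigma$, adding the two children gives $n_{\sigma0}+n_{\sigma1}\le\frac{2+(k-1)}k\,n_\sigma$. This proves (5).

By (5), the sum of $n_\sigma/(|\sigma|+1)$ does not increase when a vertex is replaced by its children. It equals 1 at the root, which gives (a).

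If $a,b\in[0,1]$ and $a+b\le1+1/k$, then convexity gives $a^p+b^p\le1+k^{-p}$. By induction from the leaves, the sum of $n_y^p$ over the leaves below $\sigma$ is at most $n_\sigma^p\prod_{k>|\sigma|}(1+k^{-p})$. Part (b) follows from $\sum_{k\ge1}k^{-p}\le p/(p-1)$.

The sum in (c) is at most $T^{p-1}\sum_yn_y^p$. Taking $p=1+1/\sqrt{\ln T}$ gives the first bound.

For a comb, write $a_k=n_{1^k}$ and $b_k=n_{1^{k-1}0}$. By (5), the sequence $a_k$ is nonincreasing with $a_0=1$, and $b_k\le a_{k-1}-a_k+1/k$. If $k>2T$ and $b_k\ge1/T$, then $1/k\le b_k/2$, so $b_k\le2(a_{k-1}-a_k)$. The sum in (c) is therefore at most
$$
a_h+2(a_0-a_h)+\sum_{k\le2T}\frac1k\le4+\ln T.\qquad\square
$$

Part (a) is sharp. In the complete tree of depth $N$ with the same unit vector everywhere, a leaf with $j$ ones has $n_y=1/\binom Nj$.

Part (b) shows that the model is far smaller than its number of parameters suggests. By (4), at most $e^2\alpha^{-4}$ multilabels reach probability $\alpha$ anywhere in the unit ball, whatever the taxonomy.

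## 4 The algorithms

Both algorithms keep a separate estimator for each cell $E$. The estimator is trained on *every* example and sees only $x_t$ and the bit $b_t=\{y_t\in E\}$. In this sense training is flat. The estimates are clipped to $[0,1]$ and decoded as in Section 2.

The first algorithm, FLAT-WH, is the Widrow–Hoff rule [18] with step size $\eta$. For a cell of degree $k$ it computes
$$
g_t=\eta\sum_{s<t}(b_s-g_s)\,\kappa(x_s,x_t)^k . \tag{6}
$$
Equivalently, $g_t=\langle w_t,z_t\rangle$, where $z_t=\phi(x_t)^{\otimes k}$, $w_1=0$ and $w_{t+1}=w_t+\eta(b_t-g_t)z_t$.

For the H-loss there are $2N$ cells, so round $t$ takes $O(Nt)$ operations given the kernel values. For the 0/1-loss, every multilabel not yet seen has estimate zero. Fewer than $t$ estimators are then active, and they take $O(t^2)$ operations in total.

The next lemma collects standard facts about (6). Part (a) is the bound of [9]. The telescoping in part (b) is used similarly in [12].

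**Lemma 3** *Let $0<\eta\le1/2$ and $\|z_t\|\le1$. Let $b_t$ be any real numbers and $\psi$ any vector.*

*(a)* $\sum_t(b_t-g_t)^2\le\|\psi\|^2/\eta+\frac1{1-\eta}\sum_t(b_t-\langle\psi,z_t\rangle)^2$.

*(b) We have $g_t=\sum_{s<t}a_{t,s}b_s$, with coefficients that depend only on $\eta$ and $z_1,\dots,z_t$. They satisfy $|a_{t,s}|\le\eta$ and $\sum_sa_{t,s}^2\le\eta$.*

*(c) If $b_t=\langle\psi,z_t\rangle$ for all $t$, then $|b_t-g_t|\le\|\psi\|$ for all $t$.*

*Proof.* Put $e=b_t-g_t$ and $d=b_t-\langle\psi,z_t\rangle$. Then
$$
\|w_t-\psi\|^2-\|w_{t+1}-\psi\|^2\ge\eta\big((2-\eta)e^2-2ed\big)\ge\eta\Big(e^2-\frac{d^2}{1-\eta}\Big).
$$
Summing gives (a). When $d=0$ throughout, $\|w_t-\psi\|$ is nonincreasing, which gives (c).

For (b), set $q_{t-1}=z_t$ and $q_{s-1}=q_s-\eta\langle q_s,z_s\rangle z_s$. Unrolling the update gives $a_{t,s}=\eta\langle q_s,z_s\rangle$. Moreover $\|q_{s-1}\|^2\le\|q_s\|^2-a_{t,s}^2/\eta$, and both bounds follow. $\square$

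The second algorithm, FLAT-MS, uses multiple step sizes. A cell of small probability has little noise and can afford a larger step. Given an accuracy $\theta\in(0,1]$, define
$$
L=12\ln(2+\theta^4T),\qquad\eta_0=\theta^2/L,\qquad J=\lfloor\log_4(1/\theta)\rfloor .
$$
For each cell, FLAT-MS runs (6) with the step sizes $\eta_l=2^l\eta_0$, for $l=0,\dots,J$. In round $t$, level $l$ is *admissible* if its coefficients satisfy
$$
V^{(l)}:=\sum_{s<t}a_{t,s}^2\,b_s\le2^{-l}\eta_0 .
$$
Level 0 is always admissible by Lemma 3(b). The algorithm uses the estimate of the largest admissible level.

The coefficients satisfy $a_{t,s}=\eta\big(\langle z_t,z_s\rangle-\sum_{s<r<t}a_{t,r}\langle z_r,z_s\rangle\big)$. They take $O(t^2)$ operations for each level and each degree in use, so FLAT-MS also runs in polynomial time.

## 5 Regret bounds when the model is wrong

We begin with a statement about individual sequences. Let $\delta_y$ be the indicator vector of a leaf $y$, let $f(x)=(f_y(x))_{y\in Y}$, and let $g_t$ be the vector of unclipped estimates (6).

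**Theorem 4** *Fix the shape of a coin tree. Let $S\ge1$ bound the sum in Theorem 2(c) for every choice of vectors, and let $\eta=\frac12\min\{1,\sqrt{S/T}\}$. For every sequence of instances $x_t$ and leaves $y_t$, and every choice of vectors,*
$$
\sum_{t=1}^T\|\delta_{y_t}-g_t\|^2\le\sum_{t=1}^T\|\delta_{y_t}-f(x_t)\|^2+6\sqrt{ST}.
$$

*Proof.* If $S>T$, Lemma 3(a) with $\psi=0$ at each leaf bounds the left side by $2T$, which suffices. So assume $S\le T$.

Let $f'$ be $f$ with the coordinates having $n_y<1/T$ set to zero. By (4),
$$
\|\delta_y-f'(x)\|^2=1-2f'_y(x)+\|f'(x)\|^2\le\min\big\{2,\ \|\delta_y-f(x)\|^2+2/\sqrt T\big\}.
$$
Apply Lemma 3(a) to each leaf, with comparator $\psi_y$ if $n_y\ge1/T$ and $0$ otherwise. Sum over the leaves and use $1/(1-\eta)\le1+2\eta$. The excess over the loss of $f$ is at most $S/\eta+4\eta T+2\sqrt T\le6\sqrt{ST}$. $\square$

For a partition $\mathcal P$, write $\|e\|_{\mathcal P}^2=\sum_{E\in\mathcal P}e(E)^2$. Define the *model error* $\varepsilon$ of an arbitrary data process by
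$$
\varepsilon^2=\inf\ \sum_j\frac{|m_j|}M\cdot\frac1T\,\mathbb E\sum_{t=1}^T\|P_t-f(x_t)\|_{\mathcal P_j}^2 ,
$$
where the infimum is over the vectors of the model. This quantity hides no factor of depth or size. For example, if every $P_t$ is within total variation distance $\alpha$ of one fixed model, then $\varepsilon\le\sqrt2\,\alpha$.

**Theorem 5** *Let $S=4+\ln T$ for the H-loss, and $S=\min\{N+1,\ e^{1+2\sqrt{\ln T}}\}$ for the 0/1-loss. For every taxonomy and every data process, with possibly adaptive instances, FLAT-WH with the step size of Theorem 4 satisfies*
$$
\frac{R_T}T\le M\Big(\sqrt2\,\varepsilon+3.5\,(S/T)^{1/4}\Big).
$$

*Proof.* By Theorem 2, Theorem 4 applies to each partition $\mathcal P_j$. Sharing a cell between partitions causes no conflict, because its estimator depends only on the instances, its own bits and its degree.

The conditional mean of the observed indicator vector is $P_t$. Taking expectations in Theorem 4 therefore gives
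$$
\mathbb E\sum_t\|P_t-g_t\|^2_{\mathcal P_j}\le\mathbb E\sum_t\|P_t-f(x_t)\|_{\mathcal P_j}^2+6\sqrt{ST}.
$$
Clipping does not increase any error, so (3) gives $r_t\le\sqrt2\sum_j|m_j|\,\|P_t-g_t\|_{\mathcal P_j}$. By Jensen's inequality, $R_T/T\le M\big(2\varepsilon^2+12\sqrt{S/T}\big)^{1/2}$, and the claim follows. $\square$

A term linear in $\varepsilon$ is necessary. Take one node, orthonormal instances, and label probabilities $1/2\pm\alpha$ with independent random signs. Every learner has expected regret $\alpha$ per round, while $\varepsilon\le\sqrt2\,\alpha$.

The algorithm APPROX-H-BAYES of [6] inserts nodewise regularized least-squares estimates into the Bayes rule. It has no guarantee like Theorem 5.

**Proposition 6** *On a path of $h\ge3$ nodes with normalized costs, there is an i.i.d. process in dimension one with Bayes risk $0$ and $\varepsilon^2\le2(\ln h)/h$ on which, almost surely, APPROX-H-BAYES has H-loss 1 in all but finitely many rounds.*

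*Proof.* On a path all normalized costs equal 1, so the H-loss is the 0/1-loss. Let $\alpha=(\ln h)/h<1/2$. The instance is $-1$ with probability $\alpha$ and $+1$ otherwise. The multilabel is always the full path. Taking $u_i=1$ for all $i$ shows that $\varepsilon^2\le2\alpha$.

All nodes hold the same estimate $w$, namely the sum of the $n$ stored instances divided by $n+2$. An instance is stored when $|w|\le\sqrt{(5\ln t)/n}$. This condition does not depend on $x_t$, and it holds infinitely often because $|w|\le1$. The stored instances are thus i.i.d., and $w\to1-2\alpha$ almost surely.

At $x=+1$, the estimated probabilities of the empty and full multilabels tend to $\alpha$ and $(1-\alpha)^h\le1/h<\alpha$. At $x=-1$ they tend to $1-\alpha$ and $\alpha^h$. So the full path is eventually never predicted. $\square$

On this process, the average loss of FLAT-WH is at most $2\sqrt{(\ln h)/h}+o(1)$ as $T\to\infty$.

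## 6 Optimal regret bounds when the model is right

In this section the instances are fixed in advance. By conditioning on the instances, this covers the i.i.d. process of [6].

For the 0/1-loss, call round $t$ *$\gamma$-clear* if the two largest multilabel probabilities differ by at least $\gamma$. For the H-loss, let $\Delta_i$ be the absolute difference of the two terms in (2) when $g=P_t$. Call the round $\gamma$-clear if $\Delta_i\ge\gamma M_i$ at every node eligible in $y_t^*$. For a single node, both conditions reduce to the usual margin condition $|u^\top x_t|\ge\gamma$. Let $T_\gamma$ be the number of rounds that are not $\gamma$-clear.

**Theorem 7** *Suppose that the model is right and the instances are fixed in advance. For either loss, every taxonomy and every $\gamma\in(0,1]$, FLAT-MS with $\theta=\gamma/8$ satisfies*
$$
R_T\le M\Big(\gamma\,T_\gamma+\frac{C\ln(2+\gamma^4T)}{\gamma^3}\Big).
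$$
*In particular, the choice $\gamma=T^{-1/4}$ gives $R_T=O(MT^{3/4})$ without any margin assumption.*

The proof rests on a bound for the largest estimation error.

**Lemma 8** *Let $y_1,\dots,y_T$ be drawn independently from a coin tree at fixed instances $x_1,\dots,x_T$. Let $\mathcal E_t$ be the largest absolute error, over all leaves, of the clipped FLAT-MS estimates in round $t$. Then*
$$
\mathbb E\sum_{t=1}^T(\mathcal E_t-2\theta)_+\le CL/\theta^3 .
$$

*Proof.* Note that $L\ge8$ and $4^J\theta\le1<4^{J+1}\theta$. The *rank* of a leaf $y$ is the largest $i\in\{0,\dots,J\}$ with $4^{i+1}\sqrt{n_y}\le1$, or $0$ if there is no such $i$. A leaf of rank $i$ satisfies
$$
4^{i+2}\sqrt{n_y}>1\qquad\text{whenever } i<J\ \text{ or }\ \sqrt{n_y}>\theta . \tag{7}
$$

Fix a round $t$ and a leaf $y$ of rank $i$, and abbreviate $p_s=f_y(x_s)$. The unclipped error at level $l$ is the sum of a noise term and a deterministic bias,
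$$
\nu^{(l)}=\sum_{s<t}a_{t,s}(b_s-p_s),\qquad\beta^{(l)}=\sum_{s<t}a_{t,s}p_s-p_t .
$$
Let $\widehat l$ be the selected level, and let $\nu_{t,y}$ and $\beta_{t,y}$ be its noise and bias.

*Step 1: the selected level is rarely below the rank.* We show that
$$
\mathbb P(\widehat l<i)\le e^{-L2^i/2}. \tag{8}
$$
This is trivial for $i=0$. For $i\ge1$, Lemma 3(b) and (4) give $\mathbb EV^{(i)}\le\eta_i\sqrt{n_y}\le2^{-i}\eta_0/4$.

Put $\tau=L4^i/\eta_0$. Then $\tau a_{t,s}^2\le\tau\eta_i^2=\theta^216^i\le1$. Since $e^z-1\le2z$ on $[0,1]$, we get $\mathbb Ee^{\tau V^{(i)}}\le e^{2\tau\mathbb EV^{(i)}}\le e^{L2^i/2}$. Level $i$ is inadmissible only if $\tau V^{(i)}>L2^i$, so Markov's inequality gives (8).

*Step 2: bias.* The bias is the error of (6) when it is run on the noiseless targets $p_s$. By Lemma 3(c), $|\beta_{t,y}|\le\sqrt{n_y}$, so only leaves with $\sqrt{n_y}>\theta$ can have bias above $\theta$. For such a leaf, Lemma 3(a), (8) and (7) give
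$$
\mathbb E\sum_t\beta_{t,y}^2\le\sum_{l\ge i}\frac{n_y}{\eta_l}+e^{-L2^i/2}\sum_{l<i}\frac{n_y}{\eta_l}\le\frac{4n_y}{2^i\eta_0}\le\frac{16\,n_y^{5/4}}{\eta_0}.
$$
Using $(|\beta|-\theta)_+\le\beta^2/(4\theta)$ and Theorem 2(b) with $p=5/4$, we obtain
$$
\mathbb E\sum_t\sum_y(|\beta_{t,y}|-\theta)_+\le4e^5L/\theta^3 . \tag{9}
$$

*Step 3: the noise of one leaf.* We use a self-normalized bound of a familiar kind [13]. For $|\alpha|\le1/2$ we have $e^{\alpha-\alpha^2}\le1+\alpha$. Hence a Bernoulli variable $b$ with mean $p$ satisfies $\mathbb E\,e^{\alpha(b-p)-\alpha^2b}\le1$.

At level $l$, take $\lambda=L2^l/(2\theta)$ and $\alpha=\pm\lambda a_{t,s}$. This is allowed because $\lambda\eta_l=\theta4^l/2\le1/2$. By independence and Markov's inequality, for every $z\ge0$,
$$
\mathbb P\big(l\text{ is admissible and }|\nu^{(l)}|>\theta+z\big)\le2e^{-\lambda(\theta+z)+\lambda^22^{-l}\eta_0}\le2e^{-L2^l/4-2z/\theta}.
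$$
On the event $\widehat l\ge i$, sum this bound over $l\ge i$. On the event $\widehat l<i$, use the smaller of (8) and the sum over all $l$. This gives
$$
\mathbb P(|\nu_{t,y}|>\theta+z)\le4e^{-L2^i/4-2z/\theta}+\min\big\{e^{-L2^i/2},\,4e^{-2z/\theta}\big\}\le6e^{-L2^i/4-z/\theta},
$$
where the minimum was bounded by the geometric mean. Integrating over $z$ and using $L\ge8$,
$$
\mathbb E(|\nu_{t,y}|-\theta)_+\le6\theta\,e^{-L/4}\,e^{-2(2^i-1)} . \tag{10}
$$

*Step 4: summing over the leaves.* Let $\mu_y=\sum_tf_y(x_t)$, so that $\sum_y\mu_y=T$. Call $y$ *rare* if $\mu_y<1/T$, and *frequent* otherwise.

The probability that some rare leaf occurs at least three times is at most $\sum_{y\text{ rare}}\mu_y^3/6\le1/(6T)$. Since $\mathcal E_t\le1$, this event contributes at most $1/6$ to the expectation in the lemma. Outside it, every rare leaf has $|\nu_{t,y}|\le3\eta_J\le\theta$ in every round.

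By (7) and Theorem 2(b) with $p=2$, at most $e^24^{4i+8}$ leaves have a given rank $i<J$. The number of frequent leaves of rank $J$ is at most
$$
T^2=\theta^{-8}(\theta^4T)^2\le4^{8J+8}e^{L/6}.
$$
The series $\sum_i4^{8i}e^{-2(2^i-1)}$ converges, so (10) yields
$$
\mathbb E\sum_t\sum_{y\text{ frequent}}(|\nu_{t,y}|-\theta)_+\le CT\theta\,e^{-L/12}=\frac{CT\theta}{2+\theta^4T}\le\frac C{\theta^3}. \tag{11}
$$
Finally, $(\mathcal E_t-2\theta)_+\le\sum_y\big[(|\nu_{t,y}|-\theta)_++(|\beta_{t,y}|-\theta)_+\big]$. The lemma follows from (9), (11) and the bound for rare leaves. $\square$

*Proof of Theorem 7.* For each $j$, the conditional law of $\pi_j(y_t)$ given the past is deterministic. These cells are therefore independent over $t$, and Lemma 8 applies to the largest error $\mathcal E_{j,t}$ on $\mathcal P_j$. Put
$$
Z_t=\sum_j|m_j|\,(\mathcal E_{j,t}-\gamma/4)_+ .
$$
Then $\mathbb E\sum_tZ_t\le CM\gamma^{-3}\ln(2+\gamma^4T)$. In every round, (3) gives $r_t\le M\gamma/2+2Z_t$. It remains to show that $r_t\le4Z_t$ in $\gamma$-clear rounds.

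For the 0/1-loss, either $r_t=0$ or $r_t\ge\gamma$. In the second case, $r_t\le2r_t-\gamma\le4Z_t$.

For the H-loss, $r_t=\sum_iD_i$, where $i$ ranges over the first disagreements of $\widehat y_t$ and $y_t^*$, and
$$
D_i=\sum_{j\in\mathrm{sub}(i)}m_j\big(P_t(\pi_j(y_t^*))-P_t(\pi_j(\widehat y_t))\big).
$$
Such a node $i$ is eligible in both multilabels. They make opposite choices at $i$, so $D_i\ge\Delta_i\ge\gamma M_i$. Since $\widehat y_t$ maximizes the estimated score within $\mathrm{sub}(i)$, we also have $D_i\le2\sum_{j\in\mathrm{sub}(i)}|m_j|\,\mathcal E_{j,t}$. Hence
$$
D_i\le2D_i-\gamma M_i\le4\sum_{j\in\mathrm{sub}(i)}|m_j|\,(\mathcal E_{j,t}-\gamma/4)_+ .
$$
These subtrees are disjoint, so $r_t\le4Z_t$. $\square$

A standard testing argument shows that one node already forces both rates of Theorem 7. The exponent $3/4$ also appears in the dimension-free bandit bounds of Abe and Long [1].

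**Theorem 9** *Let $G$ be a single node of cost 1, and let $\mathcal H$ be infinite-dimensional. Suppose that $0<\gamma\le1/4$ and $\gamma^4T\ge256$. For every learner there are fixed instances and a vector $u$ such that the model is right, $T_\gamma=0$, and*
$$
R_T\ge c\,\gamma^{-3}\ln(\gamma^4T).
$$
*For $T\ge2^{16}$, taking $\gamma=4T^{-1/4}$ gives $R_T=\Omega(T^{3/4})$.*

*Proof.* Let $D=\lfloor1/(16\gamma^2)\rfloor$, $Q=\lfloor\sqrt{\gamma^4T}\rfloor\ge16$ and $n=\lfloor(\ln Q)/(12\gamma^2)\rfloor$. Take orthonormal vectors $e_0$ and $e_{a,k}$, for $1\le a\le D$ and $1\le k\le Q$. Present each instance $x_{a,k}=(e_0+e_{a,k})/\sqrt2$ exactly $n$ times. This takes at most $T$ rounds, and we fill the remaining rounds with $e_0$.

Draw $\omega_1,\dots,\omega_D$ independently, each equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,Q\}$. Set
$$
u=\sqrt2\,\gamma\Big(e_0-2\sum_{a:\ \omega_a\ne0}e_{a,\omega_a}\Big).
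$$
Then $\|u\|\le1$, and $u^\top x_{a,k}$ equals $-\gamma$ if $\omega_a=k$ and $\gamma$ otherwise. Each non-Bayes prediction on these instances has regret $\gamma$.

Fix $a$ and the other coordinates of $\omega$, and let $\mathbb P_k$ be the law of the interaction when $\omega_a=k$. Let $F_k$ be the event that the learner predicts $0$ on at least half of the copies of $x_{a,k}$. Let $\bar p$ and $\bar q$ be the averages over $k\ge1$ of $\mathbb P_k(F_k)$ and $\mathbb P_0(F_k)$.

If $\bar q\ge1/Q$, the regret on group $a$ is at least $\gamma n/2$ when $\omega_a=0$. Suppose instead that $\bar q<1/Q$. We have
$$
\mathrm{KL}(\mathbb P_k\,\|\,\mathbb P_0)=n\gamma\ln\frac{1+\gamma}{1-\gamma}\le3n\gamma^2\le\tfrac14\ln Q .
$$
Data processing and convexity give $\bar p\ln Q-\ln2\le\frac14\ln Q$, so $\bar p\le1/2$. The regret on group $a$, averaged over $\omega_a\ne0$, is then at least $\gamma n/4$.

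In either case each group contributes at least $\gamma n/8$ in expectation over $\omega$. The total is $D\gamma n/8\ge c\,\gamma^{-3}\ln(\gamma^4T)$. $\square$

Finally, the slope of the link in [5, 6] is the largest one for which the regret can be both sublinear and independent of the depth.

**Proposition 10** *Fix $K\in(1,3]$, and replace the node probabilities by $(1+Ku_i^\top x)/2$ clipped to $[0,1]$. Let $\mathcal H$ be infinite-dimensional, and let $G$ be a path of $h$ nodes with normalized costs. Put $\rho=(K-1)/2$ and $n=\lceil\rho^{-1}\ln(2/\rho)\rceil$. For every learner there are fixed instances and unit vectors $u_i$ with*
$$
R_T\ge\frac\rho4\,\min\{T,\lfloor h/n\rfloor\}.
$$

*Proof.* Form $\min\{T,\lfloor h/n\rfloor\}$ disjoint blocks of $n$ consecutive nodes. Take orthonormal vectors $e_0,e_1,\dots$ and independent uniform signs $s_a$. Give every node of block $a$ the vector $K^{-1/2}e_0+s_a(1-1/K)^{1/2}e_a$, and give the remaining nodes the vector $e_0$. For each block $a$, present $K^{-1/2}e_0+(1-1/K)^{1/2}e_a$ in round $a$.

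In that round every node outside block $a$ has conditional probability 1. In particular, earlier rounds reveal nothing about $s_a$. If $s_a=1$, the multilabel is surely the full path, and any other prediction has regret 1.

If $s_a=-1$, each node of block $a$ has conditional probability $1-\rho$. The full path then has probability at most $\rho/2$, while the path that stops just above the block has probability $\rho$. Predicting the full path thus has regret at least $\rho/2$. Every prediction therefore has expected regret at least $\rho/4$. $\square$

## 7 Conclusions and open problems

In the linear-probability model with instances fixed in advance, the Bayes-optimal classifier for the normalized H-loss or the 0/1-loss can be learned in polynomial time at the dimension-free rate of a single node. The method estimates the probabilities of whole paths or multilabels directly, with a kernel of matching degree. Theorem 2 makes this affordable, and it also keeps model errors from growing with the depth.

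Several questions remain. Our H-loss bounds scale with $M$, so for unit costs they depend on the number of leaves. Theorem 7 needs non-adaptive instances and a correct model, and we do not know whether the factor $S$ in Theorems 4 and 5 can be replaced by a constant. Our bounds are uniform over distributions, and they do not imply the distribution-dependent exponential rate of [6]. Lastly, our algorithms store every instance and have not been tested on data. The flat classifier in the experiments of [6] used a linear kernel, so our results do not by themselves explain its performance.
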